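# Lookahead Must Count Down: Exact Limits of K-Step Lookahead Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gan (2026) propose to learn a K-step lookahead thresholding policy in non-episodic MDPs, and to increase K during learning. We determine how good such a target can be. Consider MDPs with $S$ states, rewards in $[0,1]$ and bias span at most $H$, and a policy that plans $K$ steps ahead and replans every $m$ steps. We prove that its worst-case loss per step is
$$\frac1m\min\Big\{H,\ \max_{p\le S}\frac{(m\bmod p)\,(p-m\bmod p)}{p}\Big\}+\mathcal O\Big(\frac{S^4H}{K}\Big),$$
and that no choice of thresholds lowers the first term. For the policy of Xu and Gan ($m=1$) and $H\ge1$, that term is $1-1/S$ at every depth. It vanishes exactly when $\mathrm{lcm}(1,\dots,S)$ divides $m$. The upper bound rests on a new estimate for undiscounted value iteration that is uniform over transition kernels and needs no aperiodicity or mixing. We also characterize the asymptotically optimal depth schedules, and give one three-state MDP on which every nondecreasing schedule bounded by the horizon has a linear gap. Finally, for any finite set of depths, we find the exact minimax loss of policies that observe the lookahead rewards at those depths.

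## 1 Introduction

An agent with a single trajectory has little data from which to estimate returns to a distant terminal time. Xu and Gan (2026) therefore replace the full-horizon Q-function by the K-step lookahead reward, and learn to play actions whose lookahead reward exceeds a threshold. Their regret is measured against this target policy. Its meaning for cumulative reward depends on the optimality gap of the target.

They show that the greedy target is optimal for two-state MDPs under stochastic dominance, and that the gap can be linear in the horizon $T$ in general (their Theorems 3.3 and 3.4). Their hard instance uses a penalty of size $K+1$. Once rewards are scaled to $[0,1]$, the greedy target loses only about $1/K$ per step on it. One might hope that a larger $K$, a better threshold, or the gradual increase of $K$ used in their experiments removes the gap.

We show that none of these does so in the worst case. A policy using depth $k_t$ at time $t$ plans for the *endpoint* $t+k_t$. Each move of the endpoint can make the agent pay to retime its future rewards, for a benefit it never collects. We compute this price.

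- **The exact gap (Sec. 3).** We find the worst-case loss per step for every replanning interval, up to $\mathcal O(S^4H/K)$ (Theorem 3.1). The lower bound holds for all thresholds, on an instance that does not depend on $K$. The matching upper bound comes from a uniform, quantitative form of the asymptotic periodicity of value iteration (Theorem 3.5).
- **Time-varying depth (Sec. 4).** A schedule is asymptotically optimal on all communicating $S$-state MDPs if and only if, outside a negligible set of times, its depth diverges and counts down modulo $\mathrm{lcm}(1,\dots,S)$ (Theorem 4.3).
- **Arbitrary decision rules (Sec. 5).** We give a closed formula for the best loss attainable from the lookahead rewards at a prescribed set of depths (Theorem 5.1). With $n$ depths it is at least $\min\{1,H/n\}$, however large those depths are, and consecutive depths attain this value.

### 1.1 Additional Related Work

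**Rolling Horizon Control.** Error bounds that decay geometrically in $K$ are known under discounting or ergodicity (Hernández-Lerma and Lasserre, 1990; Alden and Smith, 1992; Chang and Marcus, 2003). It is classical that periodicity can keep rolling horizon policies suboptimal. The closest work is Della Vecchia et al. (2012), who review the convergence conditions and give an example of failure. Our contribution is the exact size of this failure and its dependence on thresholds and schedules. Wang et al. (2026) give lower bounds for truncated lookahead by placing rewards just beyond the chosen depth.

**Undiscounted Value Iteration.** Centered value iterates are asymptotically periodic (Brown, 1965; Lanery, 1967; Schweitzer and Federgruen, 1977). The period is the order of a permutation of the states (Akian and Gaubert, 2003). The geometric rates of Schweitzer and Federgruen (1979) depend on the instance. Lee and Ryu (2025) and Zurek and Chen (2025) obtain non-asymptotic residual bounds by modifying the iteration, so that the iterates are no longer the lookahead values of the given MDP. To our knowledge, Theorem 3.5 is the first rate of approach to periodicity for the unmodified iteration that depends only on $S$ and $H$.

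**Executing Several Steps of a Plan.** This idea appears in model predictive control (Grüne et al., 2010) and in the periodic policies of Scherrer and Lesner (2012). The telescoping argument in Lemma A.1 is standard.

## 2 Problem Setup: Finite Horizon MDP

An MDP has finite state and action sets, transition distributions $P_a(s)$ and mean rewards $R_{s,a}\in[0,1]$. The agent acts at times $t=0,\dots,T-1$. Set $v_0=0$, and for $k\ge1$ define the *$k$-step lookahead reward* and value by
$$r^k_{s,a}=R_{s,a}+P_a(s)\cdot v_{k-1},\qquad v_k(s)=\max_a r^k_{s,a}.$$
The optimality gap of a policy started at $s_0$ is
$$\mathrm{Gap}_T=v_T(s_0)-\mathbb E\sum_{t<T}R_{s_t,a_t}.$$
Its *loss per step* is $\limsup_T\mathrm{Gap}_T/T$. Inequalities between vectors are coordinatewise.

**Assumption 2.1 (Bounded Bias Span).** There are a scalar $g$ and a vector $h$ with $0\le h\le H$ such that $g+h(s)=\max_a\{R_{s,a}+P_a(s)\cdot h\}$ for all $s$.

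Every communicating MDP satisfies this with $H$ equal to its diameter (Puterman, 1994; Bartlett and Tewari, 2009). For $H>0$, let $\mathcal M(S,H)$ be the class of MDPs with at most $S$ states that satisfy the assumption. All our hard instances are communicating, so none relies on an irreversible mistake.

### 2.1 Depth Schedules and Monotone Policies

A *schedule* specifies a depth $k_t\ge1$ before each action $a_t$. Its *endpoint shift* at time $t\ge1$ is
$$d_t=k_t-k_{t-1}+1.$$
For $1\le m\le K$, the *$(K,m)$-schedule* is $k_t=K-(t\bmod m)$. It executes $m$ steps of a $K$-step plan and then replans.

**Definition 2.2 (Greedy and Monotone Policies).** A policy is *greedy* for a schedule if $a_t$ always maximizes $r^{k_t}_{s_t,a}$. It is *monotone* if, given the history and $k_t$, action $a$ is at least as likely as $a'$ whenever $r^{k_t}_{s_t,a}>r^{k_t}_{s_t,a'}$.

The thresholding policy of Xu and Gan draws uniformly from $\{a:r^{K}_{s_t,a}\ge\gamma_t\}$ and acts greedily if this set is empty. It is monotone for the $(K,1)$-schedule, even when $\gamma_t$ depends on the state, the history and the MDP. Softmax and $\epsilon$-greedy rules are monotone too.

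**Remark 2.3 (End of the Horizon).** Xu and Gan cap the depth at the remaining horizon. This affects only the last $K$ steps, so it changes the gap by at most $K$ and leaves the loss per step unchanged.

## 3 Optimality Gap of K-Step Lookahead Thresholding

For an integer $d$, let $b_p\in\{0,\dots,p-1\}$ be its residue modulo $p$, and define
$$\delta_S(d)=\max_{1\le p\le S}\frac{b_p(p-b_p)}p,\qquad L_S=\mathrm{lcm}(1,\dots,S).$$
Then $\delta_S(-d)=\delta_S(d)$. Moreover, $\delta_S(d)=0$ if $L_S\mid d$, and $1/2\le\delta_S(d)\le S/4$ otherwise.

**Theorem 3.1.** *Let $S,m\ge1$, $H>0$ and $\ell=\min\{H,\delta_S(m)\}/m$.*

*(a) For every $\varepsilon>0$ there is a communicating MDP in $\mathcal M(S,H)$ with the following property. For all $K\ge m$, all $T$ and all initial states, every monotone policy for the $(K,m)$-schedule has*
$$\mathrm{Gap}_T\ge(\ell-\varepsilon)T-3S.$$

*(b) On every MDP in $\mathcal M(S,H)$, every greedy policy for the $(K,m)$-schedule has*
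$$\mathrm{Gap}_T\le\Big(\ell+\frac{2400\,S^4H}{K}\Big)T+2H.$$

Part (a) (Appendix B.2) uses a cycle with an unrewarded stretch and an action that stalls for a tiny reward. If the plan would end inside the unrewarded stretch, stalling looks free. Replanning then moves the endpoint back into that stretch. For the greedy policy, two actions suffice and the maximizer is always unique. Part (b) (Appendix B.5) follows from Theorem 3.5 below.

Since $\delta_S(1)=1-1/S$, we obtain the constant in the linear gap of Xu and Gan.

**Corollary 3.2.** *Let $H\ge1$. The worst-case loss per step of the K-step lookahead greedy policy over $\mathcal M(S,H)$ lies between $1-1/S$ and $1-1/S+2400S^4H/K$. No choice of thresholds brings it below $1-1/S$.*

In particular, without stochastic dominance a single two-state MDP makes every depth lose almost $1/2$ per step.

The next result (Appendix B.3) shows that the remainder in Theorem 3.1 has the right order in $H$ and $K$ when $\ell=0$ and $K\ge H$.

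**Proposition 3.3.** *For every $K$ and $H$ there are a communicating two-action MDP in $\mathcal M(2,H)$ and an initial state such that every monotone policy for any deterministic schedule has*
$$\mathrm{Gap}_T\ge\frac1{16}\min\Big\{1,\frac H{4K}\Big\}\,\#\{t<T:k_t\le K\}-H.$$

**Remark 3.4 (Impact of the Replanning Interval).** Fix $S\ge2$ and let $H\ge1$. If $L_S\mid m$, the worst-case loss of the greedy policy is of order $\min\{1,H/K\}$. Otherwise it is at least $1/(2m)$ at every depth. A longer commitment can therefore be worse. For $S=4$, the limits as $K\to\infty$ are:

| $m$ | 1 | 2 | 3 | 4 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| loss per step | 3/4 | 1/2 | 1/4 | 1/6 | 3/44 | 0 | 3/52 |

### 3.1 Uniform Periodicity of Lookahead Values

Asymptotic periodicity alone does not give Theorem 3.1(b), because the worst instance may change with $K$ and may converge arbitrarily slowly. We need an estimate that is uniform over the class.

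**Theorem 3.5.** *For every MDP in $\mathcal M(S,H)$ and all distinct integers $j,k\ge0$,*
$$\big\|v_j-v_k-(j-k)g\big\|_\infty\le\min\Big\{H,\ \delta_S(j-k)+2400\,S^4H\,\frac{|j-k|}{\max\{j,k\}}\Big\}.$$

The proof (Appendix B.4) tracks the state at which the difference most exceeds $\delta_S(j-k)$. We add a small random perturbation that keeps this maximum nonincreasing in the depth. Unless the maximum drops, successive maximizers must then have nearly equal averages along arithmetic progressions of depths. Among $S+1$ successive maximizers some state repeats, after $p\le S$ steps. This makes its excess small, so the maximum has to drop.

## 4 Time-Varying Lookahead

The LG1-2T algorithm of Xu and Gan raises the depth during the run, and they also give a heuristic for choosing the change time. We now allow any schedule, including a history-dependent one. Let
$$N_p(T)=\#\{1\le t<T:\ p\nmid d_t\}$$
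count the times at which the depth fails to count down modulo $p$.

**Theorem 4.1.** *For every $p\ge2$ there is a communicating two-action MDP in $\mathcal M(p,1)$ on which every monotone policy, for every schedule and initial state, has*
$$\mathrm{Gap}_T\ge\frac{\mathbb E\,N_p(T)}{20p}-1.$$

The proof (Appendix C.1) uses the same cycle as Theorem 3.1. For a nondecreasing schedule, $3\mid d_t$ requires the depth to rise by at least two. If the depth never exceeds $T$, this happens at most $(T-1)/2$ times, which gives the following.

**Corollary 4.2.** *There is one MDP with three states and two actions on which, for every $T$, every monotone policy with $k_0\le\dots\le k_{T-1}\le T$ has $\mathrm{Gap}_T\ge(T-1)/120-1$.*

Capping at the remaining horizon does not help unless the cap binds early. For example, nondecreasing depths bounded by $T/2$ still give $N_3(T)\ge T/4-1$ after capping.

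Proposition 3.3 and Theorem 4.1 describe the only obstructions. Call a deterministic infinite schedule *$S$-consistent* if its greedy policies have $\mathrm{Gap}_T=o(T)$ on every communicating MDP with at most $S$ states, from every initial state.

**Theorem 4.3.** *Let $S\ge2$. A schedule is $S$-consistent if and only if both of the following hold:*

1. *For every $K$, the set $\{t:k_t\le K\}$ has density zero.*
2. *The set $\{t:k_t\not\equiv k_{t-1}-1\pmod{L_S}\}$ has density zero.*

The proof is in Appendix C.2.

**Remark 4.4 (How Fast the Depth Must Grow).** By condition 2, a nondecreasing $S$-consistent schedule satisfies $\liminf_t k_t/t\ge L_S-1$. The schedule $k_t=1+(L_S-1)t$ attains this bound. By the prime number theorem, the required increase is $e^{(1+o(1))S}$ levels of depth per time step.

## 5 Beyond Thresholding

A better decision rule might extract more from the same lookahead rewards. To measure how much, fix a finite nonempty set of depths $\mathcal K$ with largest element $K$.

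A *$\mathcal K$-policy* knows $T$, $H$ and the state and action sets, but not the rewards or transitions. At time $t$ it observes $s_t$ and the exact values $r^k_{s_t,a}$ for all $k\in\mathcal K$ and all $a$. It also observes its own rewards. It may randomize and use its entire history. Define
$$\ell^*(\mathcal K,H)=\min\Big\{1,\ \min_I\frac{H+|I\setminus\mathcal K|}{|I|}\Big\},$$
where $I$ ranges over integer intervals with both endpoints in $\mathcal K$.

**Theorem 5.1.** *For every $T$,*
$$\ell^*(\mathcal K,H)\,T-H\ \le\ \inf_{\mathcal K\text{-policies}}\ \sup\ \mathrm{Gap}_T\ \le\ \ell^*(\mathcal K,H)\,T+3H+K,$$
*where the supremum is over all finite MDPs satisfying Assumption 2.1 and all initial states.*

The upper bound (Appendix D) is attained by repeatedly counting down through the depths in the best interval. The lower bound hides one useful action among many whose lookahead rewards agree with it at every depth in $\mathcal K$.

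**Remark 5.2 (Number of Depths).** The formula gives $\ell^*\ge\min\{1,H/|\mathcal K|\}$, with equality for consecutive depths. Observing all depths up to $K$ yields exactly $\min\{1,H/K\}$. Observing only depths $1$ and $K$ yields the largest possible loss, $1$, as soon as $H\ge2$. This lower bound lets the number of actions grow with $T$, which prevents the agent from simply learning the model. The instances in Sections 3 and 4 do not depend on $T$.

## 6 Conclusion

In the worst case, the gap of K-step lookahead thresholding cannot be removed by deeper lookahead, tuned thresholds or a gradually increasing depth. Holding the endpoint fixed for $m$ steps reduces the loss to at most $H/m$. When $L_S$ divides $m$, the loss falls to order $H/K$ for fixed $S$.

These statements concern exact lookahead rewards and worst-case instances, so they are compatible with good performance in particular environments. The leading constants in Theorems 3.1 and 5.1 are exact. We do not claim that the factor $S^4$ in the remainder is optimal.

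## A Technical Details of Section 2

Define
$$c_{s,a}=g+h(s)-R_{s,a}-P_a(s)\cdot h,\qquad w_k=kg+h-v_k.$$
The equation in Assumption 2.1 says exactly that $\min_a c_{s,a}=0$ for every $s$. We call $c_{s,a}$ the *cost* of the action. Direct substitution gives
$$c_{s,a}+P_a(s)\cdot w_{k-1}=w_k(s)+\big(v_k(s)-r^k_{s,a}\big).\tag{1}$$
Hence $w_k=F(w_{k-1})$, where $F(w)(s)=\min_a\{c_{s,a}+P_a(s)\cdot w\}$.

The map $F$ preserves order, commutes with adding constants, and fixes constant vectors. In particular, it is nonexpansive in the sup norm. Since $w_0=h$ and $0\le v_{k+1}-v_k\le1$, we have
$$0\le w_k\le H,\qquad g-1\le w_{k+1}-w_k\le g.\tag{2}$$
It follows that $v_k/k\to g$, so $g\in[0,1]$.

**Lemma A.1.** *Every policy satisfies*
$$\Big|\mathrm{Gap}_T-\mathbb E\sum_{t<T}c_{s_t,a_t}\Big|\le H.\tag{3}$$
*Every greedy policy for a deterministic schedule satisfies*
$$\mathrm{Gap}_T\le2H+\sum_{t=1}^{T-1}\max_s\big(w_{k_t}-w_{k_{t-1}-1}\big)(s).\tag{4}$$

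*Proof.* Summing the definition of $c$ along the trajectory gives
$$\mathrm{Gap}_T=\mathbb E\sum_{t<T}c_{s_t,a_t}+\mathbb E\,h(s_T)-w_T(s_0),$$
and (3) follows from (2). For a greedy policy, (1) gives $\mathbb E\,c_{s_t,a_t}=\mathbb E[w_{k_t}(s_t)-w_{k_t-1}(s_{t+1})]$. Sum over $t$ and pair the two terms evaluated at $s_t$. The unpaired terms contribute at most $H$, and (3) gives (4). ∎

## B Technical Details of Section 3

### B.1 The Cycle Instance

Fix integers $1\le b<p$ and $A\ge2$, and let $0<\eta\le1/(2p)$. The states are the residues $0,\dots,p-1$. Put $\rho(s)=0$ for $s<b$ and $\rho(s)=1$ for $s\ge b$. There are two kinds of action.

- *Advance* pays $\rho(s)$ and moves to $s+1$.
- Each of $A-1$ identical *stall* actions behaves like advance with probability $\eta$. Otherwise it pays $\eta$ and stays at $s$.

This MDP is communicating. Let $g=(p-b)/p$, $h(0)=0$ and $h(s+1)=h(s)+g-\rho(s)$. This definition is consistent around the cycle, and $0\le h\le gb$. Advance has cost $0$. Stall has cost $(1-\eta)\kappa$, where $\kappa=g-\eta>0$. Thus Assumption 2.1 holds with $H=gb=b(p-b)/p$.

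**Lemma B.1.** *At state $s$ and any depth $k\ge1$, stall has a strictly larger lookahead reward than advance if $s+k\in\{1,\dots,b\}$ modulo $p$. Otherwise it has a strictly smaller one.*

*Proof.* Write $W_k(u)=w_k(u-k)$ and $\Gamma_k(u)=W_k(u)-W_k(u-1)-\kappa$. Consider depth $k+1$ and put $u=s+k+1$. The left side of (1) equals $W_k(u)$ for advance and $W_k(u)-(1-\eta)\Gamma_k(u)$ for stall. It therefore suffices to show that $\Gamma_k$ is positive on $\{1,\dots,b\}$ and negative elsewhere.

Taking the smaller of the two expressions gives $W_{k+1}=W_k-(1-\eta)\Gamma_k^+$. Hence
$$\Gamma_{k+1}(u)=\Gamma_k(u)-(1-\eta)\Gamma_k(u)^++(1-\eta)\Gamma_k(u-1)^+.$$
We prove the sign pattern by induction, together with
$$\sum_{u=1}^{b+1}\Gamma_k(u)=(b+1)\eta-1<0.$$
Both hold for $k=0$, because $\Gamma_0(u)=\eta-\rho(u-1)$.

Suppose they hold for $k$. Then $\Gamma_{k+1}(u)\ge\eta\Gamma_k(u)>0$ for $1\le u\le b$. The sum is unchanged because $\Gamma_k(0)^+=\Gamma_k(b+1)^+=0$, so $\Gamma_{k+1}(b+1)<0$. All remaining coordinates are unchanged. ∎

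### B.2 Proof of Theorem 3.1(a)

The claim is trivial if $\delta_S(m)=0$. Otherwise choose $p\le S$ attaining $\delta_S(m)$ and use the cycle instance with $b=m\bmod p$. Then $gb=\delta_S(m)$ and $1\le b\le m$.

Let $Z_t$ be the number of transitions before time $t$ at which the state did not change. The expected cost before time $t$ is $\kappa\,\mathbb EZ_t$. Choose $U_0\in(b-p,b]$ congruent to $s_0+K$ modulo $p$, and set
$$U_t=U_0+b\lfloor t/m\rfloor-Z_t.$$
Since $s_t\equiv s_0+t-Z_t$, we have $U_t\equiv s_t+k_t\pmod p$.

Call time $t$ an *escape* if $U_t\in\{1,\dots,b\}$ modulo $p$ and the state nevertheless changes. At such a residue, Lemma B.1 shows that a monotone policy picks advance with probability at most $1/A$. Each time is therefore an escape with probability at most $\eta+1/A$.

Let $E_n$ be the number of escapes before time $nm$. We claim that
$$U_{nm}\le b+pE_n.\tag{5}$$
This holds for $n=0$. Assume it for $n$, and consider the next block of $m$ steps.

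- If the block contains an escape, then $U_{(n+1)m}\le U_{nm}+b\le b+pE_{n+1}$.
- Otherwise, consider the nonincreasing quantity $U_{nm}-(Z_t-Z_{nm})$ during the block. It drops by one at each step at which it lies in $pE_n+\{1,\dots,b\}$. After $m\ge b$ steps it is at most $pE_n$. Adding $b$ gives (5) for $n+1$.

By (5), $Z_{nm}\ge bn-p-pE_n$. Take $n=\lfloor T/m\rfloor$ and apply (3) with span $gb$:
$$\mathrm{Gap}_T\ge\kappa\Big(\frac{bT}m-b-p-p\big(\eta+\tfrac1A\big)T\Big)-gb\ge\Big(\frac{gb}m-\eta-p\eta-\frac pA\Big)T-3p.$$
Choose $\eta$ and $A$ so that $\eta+p\eta+p/A\le\varepsilon$. For the greedy policy the term $p/A$ is absent, so $A=2$ suffices.

Finally, multiply all rewards by $\min\{1,H/(gb)\}$. This preserves the ordering of the lookahead rewards and scales both $h$ and the gap by that factor. The resulting instance lies in $\mathcal M(S,H)$ and depends on neither $K$ nor $T$. ∎

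### B.3 Proof of Proposition 3.3

Let $q=1/(8K)$ and $\beta=\min\{1,H/(4K)\}$. In state $1$, both actions pay $\beta$ and move to state $0$ with probability $q$. In state $0$, *advance* pays $0$ and moves to state $1$ with probability $q$, while *stall* pays $\beta/4$ and stays.

Take $g=\beta/2$, $h(0)=0$ and $h(1)=4\beta K\le H$. Stalling in state $0$ costs $\beta/4$, and all other costs are zero. For $k\le K$,
$$r^k_{0,\text{advance}}-r^k_{0,\text{stall}}=q\big(v_{k-1}(1)-v_{k-1}(0)\big)-\beta/4\le q\beta K-\beta/4<0.$$

Start in state $0$. Under any policy, $\mathbb P(s_{t+1}=1)\le q+(1-2q)\mathbb P(s_t=1)$, so $\mathbb P(s_t=0)\ge1/2$ for all $t$. Whenever $k_t\le K$, a monotone policy stalls in state $0$ with conditional probability at least $1/2$. Its expected cost at that time is at least $\beta/16$. Now apply (3). ∎

### B.4 Proof of Theorem 3.5

Put $d=j-k$, $D=|d|$ and $\delta=\delta_S(d)$. The vector in the theorem equals $w_k-w_j$, so the bound $H$ follows from (2). The statement is symmetric in $j$ and $k$. It therefore suffices to prove, for $d$ of either sign, that
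$$w_{k+d}-w_k\le\delta+\frac{2400\,S^4HD}{\max\{j,k\}}.\tag{6}$$
We consider indices $i\ge D+S$, so that every depth below is nonnegative. Define
$$y_i=w_{i+d}-w_i-\delta,\qquad Y_i=\max_sy_i(s)\le H.$$

**Step 1: Averages along progressions.** Fix $p\le S$ and let $b=d\bmod p$. By (2),
$$w_{i+d}-w_{i+d-b}\le gb,\qquad w_{i+d}-w_{i+d+p-b}\le(1-g)(p-b).$$
The average of the two right sides with weights $(p-b)/p$ and $b/p$ is $b(p-b)/p\le\delta$. Hence one choice $d_p\in\{d-b,\ d+p-b\}$, independent of $i$, satisfies
$$y_i\le w_{i+d_p}-w_i.$$
If $b=0$ we take $d_p=d$. The integer $n_p=|d_p|/p$ is then at most $\lceil D/p\rceil\le D$.

If $n_p\ge1$, define
$$x^p_i=\frac1{n_p}\sum_{l=0}^{n_p-1}w_{i+\min\{0,d_p\}+lp}.$$
Telescoping gives $n_p(x^p_{i+p}-x^p_i)=\pm(w_{i+d_p}-w_i)$. If $n_p=0$, then $y_i\le0$, and we set $x_i^p=w_i$. In both cases,
$$0\le x_i^p\le H,\qquad y_i(s)\le D\,\big|x^p_{i+p}(s)-x^p_i(s)\big|\quad\text{for all }s.\tag{7}$$

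**Step 2: A family of nonincreasing maxima.** Choose minimizing actions in $w_{i+1}=F(w_i)$. This writes $w_{i+1}=c_i+P_iw_i$, with $c_i\ge0$ and $P_i$ stochastic. The same actions are available at every other depth. Thus, for every integer $z\ge-i$,
$$w_{i+1+z}-w_{i+1}\le P_i(w_{i+z}-w_i),\qquad -w_{i+1}\le P_i(-w_i).\tag{8}$$
In particular, $Y_i$ is nonincreasing.

Fix $\varepsilon=H2^{-l}$ for an integer $l\ge0$, and set
$$\Lambda=\frac{\varepsilon}{8H},\qquad\sigma=\frac{\Lambda}{3S},\qquad\theta=\frac{\sigma}{4S^2}=\frac{\varepsilon}{96S^3H}.$$
For $\lambda\in[0,3\sigma]^S$, define
$$f_i^\lambda=y_i-\Lambda w_i+\sum_{p=1}^S\lambda_px_i^p,\qquad\Phi_i(\lambda)=\max_sf_i^\lambda(s).$$
We can rewrite
$$f_i^\lambda+\delta=(w_{i+d}-w_i)+\sum_p\lambda_p(x_i^p-w_i)+\Big(\Lambda-\sum_p\lambda_p\Big)(-w_i).$$
This is a nonnegative combination of the vectors $w_{i+z}-w_i$ and $-w_i$, with coefficients independent of $i$. By (8), $f_{i+1}^\lambda\le P_if_i^\lambda$. Using also (2) and (7), we obtain
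$$\Phi_{i+1}(\lambda)\le\Phi_i(\lambda),\qquad\|f_i^\lambda-y_i\|_\infty\le\varepsilon/8.\tag{9}$$

**Step 3: Choosing the perturbation.** This step follows the idea of the isolation lemma of Mulmuley et al. (1987). Let $e_p$ be the $p$-th unit vector. Call $i$ *smooth at* $\lambda\in[\sigma,2\sigma]^S$ if, for every $p$, the function $\tau\mapsto\Phi_i(\lambda+\tau e_p)$ is affine on $[-\theta,\theta]$.

Along any line, $\Phi_i$ is a maximum of at most $S$ affine functions, so it has at most $S-1$ kinks. Draw $\lambda$ uniformly from $[\sigma,2\sigma]^S$. Conditioning on the other coordinates and taking a union bound over $p$, we find that $i$ fails to be smooth with probability at most
$$S(S-1)\frac{2\theta}{\sigma}\le\frac12.$$
Consequently, for any finite set of indices, some $\lambda$ makes at least half of them smooth.

**Step 4: A smooth index forces a decrease.** Suppose that $i$ is smooth at $\lambda$ and that $Y_{i+S}>\varepsilon/2$. We claim that
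$$\Delta:=\Phi_i(\lambda)-\Phi_{i+S}(\lambda)>\frac{\theta\varepsilon}{8D}.\tag{10}$$

Let $\xi_p$ be the slope of $\Phi_i$ at $\lambda$ in direction $e_p$. For each $u\in\{i,\dots,i+S\}$, choose a state $s^u$ attaining $\Phi_u(\lambda)$. By (9),
$$\Phi_u(\lambda)\pm\theta x_u^p(s^u)\le\Phi_u(\lambda\pm\theta e_p)\le\Phi_i(\lambda\pm\theta e_p)=\Phi_i(\lambda)\pm\theta\xi_p.$$
Since $\Phi_i(\lambda)-\Phi_u(\lambda)\le\Delta$, it follows that
$$|x_u^p(s^u)-\xi_p|\le\Delta/\theta\qquad\text{for all such }u\text{ and all }p\le S.\tag{11}$$

Two of these $S+1$ states coincide, say $s^u=s^{u+p}=s$ with $1\le p\le S$. By (9), $y_u(s)\ge Y_u-\varepsilon/4>\varepsilon/4$. Apply (7) and (11) with this value of $p$:
$$\frac\varepsilon4<y_u(s)\le D\,\big|x^p_{u+p}(s)-x^p_u(s)\big|\le\frac{2D\Delta}{\theta}.$$
This proves (10).

**Step 5: Halving.** Let $N=1152S^4D$, which is at least $D+S$. We prove by induction on $l$ that
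$$Y_{N2^l}\le H2^{-l}.$$
The case $l=0$ is immediate. Assume the claim for $l$, and put
$$i=N2^l,\qquad\varepsilon=H2^{-l},\qquad n=12D/\theta=1152S^3D2^l.$$
Then $i+nS=N2^{l+1}$.

Suppose that $Y_{i+nS}>\varepsilon/2$. By Step 3, some $\lambda$ makes at least half of the indices $i,i+S,\dots,i+(n-1)S$ smooth. Step 4 applies to each of these, and $\Phi$ does not increase on the other blocks. Therefore
$$\Phi_i(\lambda)-\Phi_{i+nS}(\lambda)>\frac n2\cdot\frac{\theta\varepsilon}{8D}=\frac{3\varepsilon}4.$$
However, (9) gives $\Phi_i(\lambda)\le9\varepsilon/8$ and $\Phi_{i+nS}(\lambda)>3\varepsilon/8$. This contradiction completes the induction.

For $k\ge N$, monotonicity now gives $Y_k\le2NH/k$. Since $\max\{j,k\}\le k+D\le(1+1/1152)k$, inequality (6) follows. For $k<N$, we have $\max\{j,k\}\le1153S^4D$. The right side of (6) then exceeds $H$, and (6) follows from (2). ∎

### B.5 Proof of Theorem 3.1(b)

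For the $(K,m)$-schedule, the summand in (4) vanishes unless $m\mid t$. At those times it equals $\max_s(w_K-w_{K-m})(s)$. By Theorem 3.5, this is at most
$$\min\{H,\delta_S(m)\}+2400S^4Hm/K.$$
There are at most $T/m$ such times. ∎

## C Technical Details of Section 4

### C.1 Proof of Theorem 4.1

Use the cycle instance with $b=p-1$, $A=2$ and $\eta=1/(2p)$. Its bias span is less than $1$, and a stall costs $(1-\eta)/(2p)\ge1/(4p)$.

Let $u_t=s_t+k_t$ modulo $p$. By Lemma B.1, stall has the larger lookahead reward whenever $u_t\ne0$. A monotone policy therefore satisfies
$$\mathbb P(u_t\ne0)\le2\,\mathbb P(a_t=\text{stall}).$$
If $u_{t-1}=0$ and $a_{t-1}$ is advance, then $u_t\equiv d_t$. Hence, on every trajectory,
$$\mathbb I\{p\nmid d_t\}\le\mathbb I\{u_{t-1}\ne0\}+\mathbb I\{a_{t-1}=\text{stall}\}+\mathbb I\{u_t\ne0\}.$$
Summing and taking expectations shows that the expected number of stalls is at least $\mathbb E N_p(T)/5$. The result follows from (3). ∎

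### C.2 Proof of Theorem 4.3

**Necessity.** If condition 1 fails for some $K$, Proposition 3.3 gives a positive loss per step. If condition 2 fails, then for some $2\le p\le S$ the set $\{t:p\nmid d_t\}$ has positive upper density. Theorem 4.1 then gives a positive loss per step.

**Sufficiency.** Fix a communicating MDP with at most $S$ states. It belongs to $\mathcal M(S,H)$ for some $H$. Write $L=L_S$.

By Theorem 3.5, $\|w_{k+L}-w_k\|_\infty\to0$. Any limit point $z$ of the bounded sequence $(w_{nL})_n$ is therefore a fixed point of $F^L$. Put $z_k=F^k(z)$, which is $L$-periodic in $k$. By nonexpansiveness, $\alpha_k=\|w_k-z_k\|_\infty$ is nonincreasing. It tends to zero along a subsequence, so $\alpha_k\to0$.

Fix $K$. By the two conditions, all times outside a set of density zero satisfy $k_t>K$, $k_{t-1}>K$ and $k_t\equiv k_{t-1}-1\pmod L$. At these times the summand in (4) is at most $2\alpha_K$. At all other times it is at most $H$. Thus $\limsup_T\mathrm{Gap}_T/T\le2\alpha_K$, and we let $K\to\infty$. ∎

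## D Technical Details of Section 5

We prove Theorem 5.1. Write $\ell^*=\ell^*(\mathcal K,H)$.

**Upper bound.** If $\ell^*=1$, the bound holds for every policy. Otherwise take a minimizing interval $I$, and let $n=|I\cap\mathcal K|$ and $z=|I\setminus\mathcal K|$. Run through $I\cap\mathcal K$ in decreasing order, repeat, and act greedily. This is a $\mathcal K$-policy.

By (2), passing from depth $k$ to the next depth $k'<k$ contributes at most $(1-g)(k-1-k')$ to (4). These contributions total at most $(1-g)z$ per pass. Restarting contributes at most $H$. There are at most $T/n+1$ passes, so
$$\mathrm{Gap}_T\le\frac{H+(1-g)z}{n}\,T+3H+K.$$
Since rewards are nonnegative, we also have $\mathrm{Gap}_T\le v_T(s_0)\le gT+H$. Averaging the two bounds with weights $n/|I|$ and $z/|I|$ cancels $g$ and gives
$$\mathrm{Gap}_T\le\frac{H+z}{|I|}\,T+3H+K.$$

**Lower bound.** Set $g=\ell^*$. Every interval $I$ of positive integers satisfies
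$$g|I|-|I\setminus\mathcal K|\le H.\tag{12}$$
For intervals with both endpoints in $\mathcal K$, this follows from the definition of $\ell^*$. Removing an endpoint outside $\mathcal K$ does not decrease the left side, because $g\le1$. This gives the general case.

Define $h(0)=0$ and, for $1\le j\le K$,
$$h(j)=\max\big\{0,\ h(j-1)+g-\mathbb I\{j\notin\mathcal K\}\big\},\qquad\rho_j=g+h(j-1)-h(j).$$
By induction, $h(j)$ is either zero or the left side of (12) for an interval ending at $j$. Hence $0\le h\le H$. Moreover, $\rho_j=0$ for $j\in\mathcal K$, and $\rho_j=\min\{1,g+h(j-1)\}\in[0,1]$ otherwise.

Consider the following deterministic MDP with states $0,\dots,K$ and $A\ge2$ actions.

- In state $0$, one action $a^*$ pays $\rho_1$ and moves to state $1$. All other actions pay $0$ and stay.
- In a state $1\le j<K$, every action pays $\rho_{j+1}$ and moves to $j+1$.
- In state $K$, one action pays $g$ and stays. All others pay $0$ and move to state $0$.

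The forward actions and the loop at $K$ have cost zero, and all other costs are nonnegative. The MDP is therefore communicating and satisfies Assumption 2.1.

For $k\le K$, induction gives
$$r^k_{0,a^*}=v_k(0)=\rho_1+\dots+\rho_k,\qquad r^k_{0,a}=v_{k-1}(0)\quad(a\ne a^*).$$
These values coincide whenever $k\in\mathcal K$. A $\mathcal K$-policy started at $0$ thus receives the same observations for every choice of $a^*$ until it plays $a^*$.

The policy tries at most $T$ actions in that time. For some choice of $a^*$, it therefore leaves state $0$ with probability at most $T/A$, and its expected reward is at most $T^2/A$. By (2), $v_T(0)\ge gT-H$. Hence
$$\mathrm{Gap}_T\ge\ell^*T-H-T^2/A.$$
Letting $A\to\infty$ completes the proof. ∎
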